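# Gap-Dependent Memory-Regret Trade-Off for Single-Pass Streaming Bandits at Every Stream Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits whose $n$ arms arrive in a single pass, with room for $m$ arms and a horizon of $T$ rounds. Ye, Zhang and Zhao found the smallest $f$ for which regret $f\sum_{i\ne i^*}\Delta_i^{1-2\alpha}$ is achievable, provided that $T$ is sufficiently large. Their lower bound covers only streams with $n=O(T^{1/(2\alpha+2)})$. We ask what happens on longer streams. We determine the optimal $f$ up to a constant factor for all $2\le m\le n\le T$, and for every non-increasing penalty of the gaps that satisfies a doubling condition.

Long streams have new exponents. For $\alpha\ge\frac32$ the optimal coefficient is
$$\Theta_\alpha\Big(\frac{n-m}{n}\min\Big\{\Big(\frac Tm\Big)^{\frac1{\alpha+1}},\Big(\frac Tn\Big)^{\frac2{2\alpha+1}}\Big\}+\log\frac{eT}n\Big),$$
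and for $1<\alpha<\frac32$ there are three polynomial regimes. For every $\alpha>1$, the new regimes improve polynomially on both the known gap-dependent bound and the minimax bound. The algorithm estimates how much regret it is allowed, and tests new arms more coarsely as this allowance grows.

## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a player pulls one of $n$ arms in each of $T$ rounds. Arm $i$ has an unknown mean $\mu_i\in[0,1]$, and its gap $\Delta_i$ is its distance from the largest mean. The regret is the expected sum of the gaps of the pulled arms. In the single-pass streaming model, the arms arrive in order, at most $m$ can be held at once, and a dropped arm is lost for good.

Two kinds of guarantee are known in this model. The minimax regret has order $(n-m)(T/n)^{2/3}$ for large $T$ [Wan23, HYZ25]. For gap-dependent bounds of the form
$$f\cdot\sum_{i\ne i^*}\Delta_i^{1-2\alpha},\qquad\alpha\ge1,$$
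Ye, Zhang and Zhao [YZZ25] showed that the best coefficient has order $\frac{n-m}n(T/m)^{1/(\alpha+1)}$, again for large $T$.

The last condition is restrictive. Their hard instances need $T=\Omega(mn^{2\alpha+2})$, so even for $\alpha=1$ the stream has only $O(T^{1/4})$ arms. Yet the model is meant for situations with very many arms. This leads to our question: *what is the gap-dependent memory-regret trade-off when the stream is long?*

The sum above is at least $n-1$, so the minimax bound supplies a second coefficient, $\frac{n-m}n(T/n)^{2/3}$. One might expect the smaller of the two to be optimal. We show that this is false for every $\alpha\ge1$.

### 1.1 Our results

We treat general functions of the gaps. Fix $\beta\ge1$. Call $\phi:(0,\infty)\to(0,\infty)$ *$\beta$-regular* if it is non-increasing, constant on $[1,\infty)$, and $x^\beta\phi(x)$ is non-decreasing. A *penalty* is a $\beta$-regular function with $\phi(1)=1$. Write $\Phi(x)=\int_x^2\phi$. Let $f^*$ be the infimum of all $f$ such that some algorithm has regret at most $f\sum_{i\ne i^*}\phi(\Delta_i)$ on every instance.

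**Theorem 1.** *For every penalty $\phi$ and all $2\le m\le n\le T$,*
$$f^*=\Theta_\beta\Big(\frac{n-m}{n}\,L+U\Big),$$
*where*
$$L=\sup_{0<x\le1}\min\Bigg\{\frac1{x^2},\ \frac{Tx}{m\phi(x)+n},\ \sqrt{\frac{T}{nx\,\Phi(x)}}\Bigg\},\qquad U=\sup_{0<x\le1}\frac{1}{x\phi(x)}\log\Big(1+\frac{Tx^2\phi(x)}{\phi(x)+n}\Big).$$

Taking $m=n$ shows that $U$ is the optimal coefficient without a memory constraint. The other term is the price of streaming.

For $\phi(x)=x^{1-2\alpha}$ on $(0,1]$, put $L_0=(T/m)^{1/(\alpha+1)}$ and $\Lambda=\log(eT/n)$. Then $U=\Theta(\Lambda)$ for $\alpha\ge1$, and $L$ is given in Table 1.

**Table 1.** The value of $L$ for power penalties, up to factors depending on $\alpha$.

| | Range | $L$ |
|---|---|---|
| [YZZ25] | $\alpha\ge1$, $T$ sufficiently large | $L_0$ |
| This work | $\frac12\le\alpha<1$ | $\min\{L_0,\ (T/n)^{2/3}\}$ |
| This work | $\alpha=1$ | $\min\{L_0,\ (\frac{T^3}{mn^2\Lambda^2})^{1/5},\ (\frac{T^2}{n^2\Lambda})^{1/3}\}$ |
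| This work | $1<\alpha<\frac32$ | $\min\{L_0,\ (\frac{T^3}{m^{3-2\alpha}n^{2\alpha}})^{\frac1{2\alpha+3}},\ (T/n)^{\frac{4-2\alpha}{5-2\alpha}}\}$ |
| This work | $\alpha\ge\frac32$ | $\min\{L_0,\ (T/n)^{\frac2{2\alpha+1}}\}$ |

We note three consequences.

- For $\alpha>1$, $L$ has order $L_0$ exactly when $T=\Omega(m(n/m)^{2\alpha+2})$. Beyond this range the gain is polynomial. With $\alpha=2$, $m=2$ and $n=\sqrt T$, both earlier bounds give the coefficient $T^{1/3}$, while the optimum is $T^{1/5}$.
- Memory starts to help only above a threshold. For $\alpha\ge\frac32$, two slots are as good as $n(n/T)^{1/(2\alpha+1)}$ slots, as long as this number is at most $n/2$.
- Taking $\phi\equiv1$ gives the minimax regret $\Theta\big((n-m)(T/n)^{2/3}+\sqrt{nT}\big)$. Thus one formula covers both kinds of guarantee, for both small and large memory.

The new regimes arise as follows. An arm is expensive to test only if its mean is close to that of the current leader. The leader can climb a total distance of at most one, so in a long stream many expensive arms must lie close together. If the best arm is nearby, each of them adds substantially to $\sum_i\phi(\Delta_i)$, and the player can afford a less accurate choice. Our algorithm keeps a running estimate of this allowance. A packing argument bounds its total cost on every stream, and a staircase of tied arms shows that the bound is tight.

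### 1.2 Related work

Bandits with bounded arm memory were studied in [LSPY18], and single-pass minimax regret in [MPK21, Wan23, HYZ25]. Agarwal, Khanna and Patil [AKP22] obtained the bound $O(\sum_i\sqrt T\log T/\Delta_i)$. It was sharpened in [YZZ25], the work closest to ours. Pure exploration in streams is treated in [AW20, JHTX21, KW25], and a sliding-window model in [BWWZ26].

We borrow several ideas. Our random grouping of arms adapts the random comparisons of [YZZ25]. Jin, Huang, Tang and Xiao [JHTX21] introduced a randomized margin together with a confidence level that grows during a leader's reign. Our challenge step and its analysis follow that approach. The exploitation phase is a retuned MOSS index [AB09]. Our lower bound uses the early-exploration dilemma of [Wan23, HYZ25, YZZ25] and the averaging argument of [CHZ24]. The new ingredients are the adaptive tolerance, the packing lemma and the staircase.

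## 2 Preliminaries

**Multi-armed bandit.** An instance $\nu=(\mu_1,\dots,\mu_n)$ has Bernoulli rewards, although our upper bound holds for any rewards in $[0,1]$. As in [YZZ25, Section 2], the best arm $i^*$ is unique. Its mean is $\mu_*$. If $N_i$ counts the pulls of arm $i$, we write
$$R(\nu)=\sum_i\Delta_i\,\mathbb E_\nu[N_i],\qquad H(\nu)=\sum_{i\ne i^*}\phi(\Delta_i)\ge n-1,\qquad\kappa=\frac{n-m}n.$$
Uniqueness matters for long streams, as Remark 11 explains.

**Streaming MAB.** The player knows $n,m,T$ and $\phi$, and may randomize. Between pulls it may drop stored arms and read further arms. Only stored arms can be pulled, and at most $m$ are stored at any time, including the one just read.

We count memory in arms. Our lower bounds allow the player to remember every observation. Our algorithm keeps $O(\log T)$ numbers with each stored arm, some of which are aggregate counts of earlier challengers. This is more than the single word per arm allowed in [HYZ25]. We do not know whether $O(1)$ numbers suffice.

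**Conventions.** We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $\beta$. Set $\gamma=1/(\beta+1)$ and $M=4(\beta+1)$. Every $\beta$-regular function $\psi$ is continuous and satisfies
$$\psi(x)\le\max\{1,y/x\}^\beta\,\psi(y)\qquad(x,y>0).\tag{1}$$

**Concentration.** A *scale* is one of the numbers $1,\frac12,\frac14,\dots$. An *estimate of scale $\eta$* is the average of a predetermined number, at least $\eta^{-2}$, of fresh pulls. By Hoeffding's inequality, it errs by $d$ or more in a given direction with probability at most
$$\exp(-2d^2/\eta^2)\lesssim(\eta/d)^{p},\tag{2}$$
for any $p>0$ depending only on $\beta$.

**Change of measure.** Let $\mathrm{kl}$ denote the Bernoulli divergence. It is jointly convex, and $p\log\frac pq-p\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}$.

**Lemma 2** ([KCG16, Lemma 1]; [LS20, Theorem 14.2 and Lemma 15.1]). *Let $\mathcal E$ be an event determined at a stopping time. Let $Q=\sum_i\mathbb E_\nu[N_i]\,\mathrm{kl}(\mu_i,\mu_i')$, counting only pulls before that time and omitting arms never pulled before it. Then $\mathrm{kl}(\Pr_\nu[\mathcal E],\Pr_{\nu'}[\mathcal E])\le Q$. If the stopping time is $T$, then also $\Pr_\nu[\mathcal E]+\Pr_{\nu'}[\overline{\mathcal E}]\ge\frac12e^{-Q}$.*

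## 3 Regret Upper Bounds

We first solve a selection problem with two memory slots. We then run $m-1$ copies of the solution in parallel.

### 3.1 Selection with two slots

The input is a stream of $g\ge2$ arms and a $\beta$-regular function $\psi$. The goal is to return an arm whose expected gap is $O_\beta(\sum_{i\ne i^*}\psi(\Delta_i))$. In Sections 3.1–3.3, gaps are measured within this stream. Write $\Psi(x)=\int_x^2\psi$.

The algorithm holds one arm, the *king*, and a non-decreasing *threshold* $\theta\in[0,1]$. Step $t$ processes arm $t$ and produces a *record* $(y_t,\eta_t)$. Here $y_t$ is the threshold after the step, with $y_0=0$, and $\eta_t$ is the finest scale used in the step.

To avoid storing the records, we approximate $\psi$ by a sum of exponentials. Let $q\ge0$ be the least integer with $2^{-q}\le\psi(1)$, and define
$$K(x)=e^6\sum_{s=0}^qc_s\exp(-2^sx),\qquad c_0=\psi(1),\quad c_s=\psi(2^{-s})-\psi(2^{1-s})\ \ (s\ge1).$$
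Appendix A.1 shows that for $a,b,c\ge0$,
$$\psi(w)\le K(a+b+c)\lesssim\psi(w)\qquad\text{if }w=\max\{a,b,c\}\in[2^{-q},1].\tag{3}$$

For $y\in[y_{t-1},1]$ and $u\in(0,1]$, define the *credit*
$$F_t(y,u)=\psi(u)+g\psi(1)+\sum_{i<t}K(y-y_i+\eta_i+u).$$
It estimates the loss we would be allowed if the best mean were $y+u$. The *tolerance* $\varepsilon_t(y)$ is the smallest scale $u$ with $F_t(y,u)\le u$, or $1$ if there is none. It is at least $2^{-q}$, non-increasing in $y$, and non-decreasing in $t$. Moreover,
$$F_t(y,\varepsilon_t(y)/2)>\varepsilon_t(y)/2.\tag{4}$$

The credit is determined by the $q+1$ sums $\sum_{i<t}\exp(-2^s(\theta-y_i+\eta_i))$, for $0\le s\le q$. These can be updated when $\theta$ rises or a record is added, so the records themselves are never stored.

> **Algorithm 1: Selection with adaptive tolerance**
>
> Set $\theta\leftarrow0$ and $j\leftarrow0$, and let arm $1$ be the king. For $t=1,\dots,g$, set $\varepsilon\leftarrow\varepsilon_t(\theta)$ and process arm $t$ as follows. A rejection ends the step. After each step, only the king is kept.
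>
> 1. **Screening.** For each scale $\eta>\varepsilon$, in decreasing order, take $\lceil\eta^{-2}(\eta/\varepsilon)^\gamma\rceil$ fresh pulls. If their mean is below $\theta-\eta$, reject with record $(\theta,\eta)$.
> 2. **Challenge.** Set $j\leftarrow j+1$ and $\tau\leftarrow\lceil\sqrt j\rceil$. A *batch* is $\varepsilon^{-2}$ fresh pulls.
>    - *Qualifier*, skipped with probability $1/\tau$. Play up to $\tau$ batches. If after some batch the mean of the batches so far is below $\theta+3\varepsilon$, reject with record $(\theta,\varepsilon)$.
>    - *Final.* Play $\tau$ new batches. If their mean is below $\theta+\varepsilon$, reject with record $(\theta,\varepsilon)$.
> 3. **Promotion.** Make arm $t$ the king, and set $j\leftarrow0$ and $\theta\leftarrow\theta+\varepsilon$. Then run the following loop.
>    - Set $\eta\leftarrow\varepsilon_t(\theta)$, and let $\hat\mu$ be the mean of $\eta^{-2}$ fresh pulls.
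>    - Raise $\theta$ continuously until $\theta\ge\hat\mu$ or $\varepsilon_t(\theta)<\eta$.
>    - If $\varepsilon_t(\theta)<\eta$, repeat. Otherwise end the step with record $(\theta,\eta)$.
>
> Return the king.

An iteration of the loop either leaves the tolerance unchanged or exactly halves it. Indeed, where the tolerance first drops, continuity gives $F_t(\theta,\eta/2)=\eta/2$, and hence $F_t(\theta,\eta/4)>\eta/4$. The loop ends because tolerances are at least $2^{-q}$.

**Theorem 3.** *Algorithm 1 has the following guarantees.*

*(a) Suppose that $L\ge\frac12$ and that, for all $x\in(0,1]$,*
$$\psi(x)+g\psi(1)\le x\ \text{ and }\ x^{-2}>L\quad\Longrightarrow\quad gLx\,\Psi(x)\ge1.\tag{5}$$
*Then the expected number of pulls is $O_\beta(gL)$ on every stream, with or without ties.*

*(b) If the best arm is unique, the expected gap of the returned arm is $O_\beta(S)$, where $S=\sum_{i\ne i^*}\psi(\Delta_i)$.*

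In the proofs, $\theta$ and $\varepsilon$ denote their values at the start of the step under discussion.

### 3.2 The number of pulls

Put $\lambda_t=\eta_t/\varepsilon_t(y_t)\in\{1,2,4,\dots\}$.

**Lemma 4.** *The expected number of pulls is $O_\beta\big(\mathbb E\sum_t\eta_t^{-2}\lambda_t^\gamma\big)$.*

*Proof.* Sample sizes grow geometrically during both screening and promotion. An arm rejected in screening therefore costs $O(\eta_t^{-2}\lambda_t^\gamma)$. Any other arm is a *challenger*. It has $\eta_t\le\varepsilon$, and its screening and promotion cost $O(\eta_t^{-2})$.

Now condition on the history at the start of a challenge, and let $p$ be the probability of promotion. If $\mu_t\le\theta+2\varepsilon$, the arm survives $r$ qualifying batches with probability at most $e^{-2r}$. Its expected number of batches is then at most
$$\sum_{r\ge0}e^{-2r}+\tau\big(1/\tau+e^{-2\tau}\big)\le4.$$
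If $\mu_t>\theta+2\varepsilon$, the arm skips the qualifier and passes the final with probability at least $1/(2\tau)$. It uses at most $2\tau\le4\tau^2p\le16jp$ batches.

In both cases the expected cost of the challenge is at most $\varepsilon^{-2}(4+16jp)$. It remains to bound the sum of $j\varepsilon^{-2}$ over promoted arms. The $j$ challengers since the previous promotion all faced the same threshold, so their tolerances were at most $\varepsilon$. Hence $j\varepsilon^{-2}$ is at most the sum of their values $\eta_t^{-2}$. These sets of challengers are disjoint. ∎

The next lemma is deterministic. It limits how many fine records fit into the unit interval.

**Lemma 5 (Packing).** *For some of the scales $\eta$, let $I_\eta\subseteq[\eta,2]$ be intervals, with $I_\eta$ strictly to the left of $I_{\eta'}$ whenever $\eta<\eta'$. Let $J$ be a set of steps $t$ for which $I_{\eta_t}$ is defined, $\varepsilon_t(y_t)<1$ and $\lambda_t\ge\lambda$. Then*
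$$\sum_{t\in J}\frac1{\eta_t}\int_{I_{\eta_t}}\psi\le\frac3\lambda.$$

*Proof.* For $z\in[0,3]$, let $J_z=\{t\in J:z-y_t\in I_{\eta_t}\}$. Suppose that $J_z$ is nonempty, let $s$ be its last element, and put $u=\varepsilon_s(y_s)$.

For $t\in J_z$ we have $z-y_t\ge z-y_s$, so the order of the intervals forces $\eta_t\ge\eta_s\ge u$. Since $z\ge y_s$, it follows that $z-y_t\ge\max\{y_s-y_t,\eta_t,u\}$. We bound the term $t=s$ using $\psi(u)$ and the other terms using (3). This gives
$$\sum_{t\in J_z}\frac{\psi(z-y_t)}{\eta_t}\le\frac{F_s(y_s,u)}{\eta_s}\le\frac u{\eta_s}\le\frac1\lambda.$$
Integrating over $z\in[0,3]$ proves the lemma. ∎

*Proof of Theorem 3(a).* We show that $\sum_t\eta_t^{-2}\lambda_t^\gamma\lesssim gL$ in every run. Steps with $\varepsilon_t(y_t)=1$ contribute at most $g$, and we ignore them from now on.

Let $\sigma$ be the largest scale below $1$ with $\sigma^{-2}>L$. Then $\sigma^{-2}\le8L$. If $\psi(\sigma)+g\psi(1)>\sigma$, all tolerances exceed $\sigma$, and every summand is at most $\varepsilon_t(y_t)^{-2}\le8L$. We may therefore assume the opposite inequality. Then (5) gives $g\Psi(\sigma)\ge1/(L\sigma)\ge\sigma$.

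**Case 1: records with $\eta_t\le\sigma$.** Such a scale $\eta=\eta_t$ is at least $\varepsilon_t(y_t)$, so $\psi(\eta)+g\psi(1)\le\eta$. By (5), $\Psi(\eta)\ge1/(gL\eta)$. Consequently
$$I_\eta=\Big\{z\in(0,2]:\frac1{2gL\eta}<\Psi(z)\le\frac1{gL\eta}\Big\}$$
lies in $[\eta,2]$ and satisfies $\int_{I_\eta}\psi=1/(2gL\eta)$. These intervals are ordered as Lemma 5 requires. The sum of $\eta_t^{-2}$ over the records in this case with $\lambda_t\ge\lambda$ is thus at most $6gL/\lambda$. Multiplying by $\lambda^\gamma$ and summing over powers of two gives $O(gL)$.

**Case 2: records with $\eta_t=\eta>\sigma$.** By (1) and $\Psi(\eta)\ge\eta\psi(2\eta)$,
$$\sigma/g\le\Psi(\sigma)\le\Psi(\eta)+\eta\psi(\sigma)\lesssim(\eta/\sigma)^\beta\,\Psi(\eta).$$
Apply Lemma 5 with the single interval $I_\eta=[\eta,2]$. The number of records of scale $\eta$ with $\lambda_t\ge\lambda$ is $O_\beta\big(g(\eta/\sigma)^{\beta+1}/\lambda\big)$. It is also at most $g$. Splitting at $\lambda=(\eta/\sigma)^{\beta+1}$ shows that the sum of $\lambda_t^\gamma$ over these records is $O_\beta(g\eta/\sigma)$. Finally,
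$$\sum_{\eta>\sigma}\eta^{-2}\cdot g\eta/\sigma\le g\sigma^{-2}\le8gL.\qquad∎$$

### 3.3 The gap of the selected arm

We first show that an arm rarely earns much more credit than its true gap justifies.

**Lemma 6.** *For $t\ne i^*$, let $D_t=\max\{\mu_*-y_t,\eta_t\}$. Then $\mathbb E[\psi(D_t)^4]\lesssim\psi(\Delta_t)^4$.*

*Proof.* Suppose that $D_t\le u\le\Delta_t/8$. Then $\eta_t\le u$ and $y_t\ge\mu_t+\frac78\Delta_t$. We claim that some estimate of scale $O_\beta(u)$ exceeded $\mu_t$ by at least $\Delta_t/2$. There are three possibilities.

- The arm was rejected. Then it passed screening at scale $2\eta_t$, with an estimate of at least $y_t-2\eta_t$.
- The arm was promoted and the loop moved the threshold. The last estimate to move it was at least $y_t$ and had scale at most $2\eta_t$.
- The arm was promoted and $y_t=\theta+\varepsilon$. The mean in the final was at least $y_t$ and had scale $\varepsilon$. Here $\eta_t\gtrsim\varepsilon$. Indeed, if $\eta_t<\varepsilon$, then (1), (3) and (4) give
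$$\eta_t\ge F_t(y_t,\eta_t)\ge F_t(\theta+\varepsilon,\varepsilon/2)\gtrsim F_t(\theta,\varepsilon/2)>\varepsilon/2.$$

Screening, the final and promotion each produce at most one estimate of any given scale. By (2), $\Pr[D_t\le u]\lesssim(u/\Delta_t)^M$. The lemma follows from (1), since $M>4\beta$. ∎

*Proof of Theorem 3(b).* Fix $x\ge S$, and call an arm *bad* if its gap lies in $[x,2x)$. We prove that
$$\Pr[\text{the returned arm is bad}]\lesssim(S/x)^2.\tag{6}$$
Multiplying by $2x$ and summing over $x=S,2S,4S,\dots$ then gives the result. We may assume that a bad arm exists, and that $S/x$ is below a sufficiently small constant depending on $\beta$.

**Tolerances near the top are small.** Let
$$Z=\psi(x)+g\psi(1)+\sum_{i\ne i^*}\psi(D_i).$$
Since a bad arm exists, $\psi(x)\le2^\beta S$. Also $g\psi(1)\le2S$. Lemma 6 and Minkowski's inequality give $\mathbb E[Z^4]\lesssim S^4$. Hence $\Pr[Z>\sqrt{Sx}]\lesssim(S/x)^2$.

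Write $d(y)=\max\{\mu_*-y,x\}$. Fix $t$ and $y\in[y_{t-1},1]$, and put $d=d(y)$ and $u=\varepsilon_t(y)/2$. For $i<t$, let $w_i=\max\{y-y_i,\eta_i,u\}$. If $i\ne i^*$, then $D_i\le d+w_i\le(1+d/u)w_i$. We also have $x\le(1+d/u)u$, which controls the term $\psi(u)$ and the record of the best arm. By (1), (3) and (4),
$$u<F_t(y,u)\lesssim(1+d/u)^\beta Z.$$

Suppose that $Z\le\sqrt{Sx}$. Since $S/x$ is small, the last inequality rules out $u\ge d$. It then yields $u^{\beta+1}\lesssim d^\beta\sqrt{Sx}$. So for a suitable $\rho=C_\beta(S/x)^{\gamma/2}$,
$$\varepsilon_t(y)\le\rho\,x^\gamma d(y)^{1-\gamma}\le\rho\,d(y)\qquad\text{for all }y\in[y_{t-1},1].\tag{7}$$
Call step $t$ *tame* if (7) holds. Tameness is determined before the step begins. All steps are tame except with probability $O_\beta((S/x)^2)$. Note that $\rho^M\lesssim(S/x)^2$, and that we may assume $\rho\le\frac1{12}$.

**Promotions rarely stop too low.** Given any history up to a promotion in a tame step,
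$$\Pr\big[\mu_t-y_t\ge d(y_t)/2\big]\lesssim\rho^M.\tag{8}$$
To see this, note that the last estimate in the loop is at most $y_t$ and has scale $\eta=\varepsilon_t(y_t)$. Put $z=\eta/(\rho x)$. By (7), $d(y_t)\ge d_\eta:=x\max\{1,z^{1+1/\beta}\}$. The event in (8) therefore requires an error of at least $d_\eta/2$ at some scale $\eta$. Since $\eta/d_\eta=\rho\min\{z,z^{-1/\beta}\}$, summing (2) over the scales proves (8). We may assume that the bound in (8) is at most $\frac12$.

Now let $\theta^\dagger=\mu_*-x/2$, which is positive. If the returned arm is bad, then either $y_{i^*}<\theta^\dagger$, or some bad arm $t$ is promoted with $y_t\ge\theta^\dagger$. We split this into three cases, and show that each occurs at a tame step with probability $O_\beta(\rho^M)$.

**Case 1: the best arm ends its step with $y_{i^*}<\theta^\dagger$.** On its arrival, $h=\mu_*-\theta$ exceeds $x/2$. So (7) gives $\varepsilon\le2\rho h$. Screening at scale $\eta$ rejects it with probability at most $e^{-2X_\eta}$, where
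$$X_\eta=(\eta/\varepsilon)^\gamma(1+h/\eta)^2\ge(h/\varepsilon)^\gamma\max\{(\eta/h)^\gamma,\ h/\eta\}.$$
As $e^{-2X}\lesssim X^{-M/\gamma}$, these probabilities sum to $O_\beta((\varepsilon/h)^M)=O_\beta(\rho^M)$. Since $3\varepsilon\le h/2$, the challenge rejects it with probability at most $2\sum_{r\ge1}\exp(-rh^2/(2\varepsilon^2))\lesssim\rho^M$. If it is promoted and ends below $\theta^\dagger$, the event in (8) occurs.

**Case 2: a bad arm is promoted with $\theta+\varepsilon\ge\theta^\dagger$.** Here $\mu_*-\theta\le x/2+\rho\,d(\theta)$, which forces $d(\theta)=x$. So $\varepsilon\le\rho x$. Put $r=\lfloor(\theta+\varepsilon-\theta^\dagger)/\varepsilon\rfloor$. The arm passes the final with conditional probability at most $\exp\big(-2\sqrt j\,(r+\frac x{2\varepsilon})^2\big)$.

Each triple $(\varepsilon,r,j)$ occurs at most once in a run. Indeed, $j$ increases until the next promotion. That promotion has tolerance at least $\varepsilon$, so it raises the threshold by at least $\varepsilon$. The total probability of this case is therefore at most
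$$\sum_{\text{scales }\varepsilon\le\rho x}\ \sum_{r\ge0}\ \sum_{j\ge1}\exp\Big(-2\sqrt j\,\Big(r+\frac x{2\varepsilon}\Big)^2\Big)\lesssim\rho^M.$$

**Case 3: a bad arm is promoted with $\theta+\varepsilon<\theta^\dagger\le y_t$.** Some iteration of the loop carries the threshold up to $\theta^\dagger$. Its estimate exceeds $\mu_t$ by at least $x/2$. Its scale is the tolerance just below $\theta^\dagger$, which is at most $\min\{\varepsilon,\rho x\}$. By (2) with $p=M+1$, the probability of this, given the history up to the promotion, is
$$O_\beta\big(\rho^M\min\{\varepsilon/x,1\}\big).$$

It remains to sum $\min\{\varepsilon/x,1\}$ over the tame promotions of bad arms with $\theta+\varepsilon<\theta^\dagger$. Those with $\theta\ge\mu_*-4x$ contribute at most $4$, because each raises the threshold by at least $\varepsilon$. By (8), each of the others ends with $y_t\ge\mu_*-4x$ with conditional probability at least $\frac12$, and is then the last of its kind. Their expected number is thus at most $2$.

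The three cases together prove (6). ∎

### 3.4 The algorithm for general memory

Let $\delta>0$ be the unique solution of $T\delta=U(\phi(\delta)+n)$, and write $\log_+=\max\{\log,0\}$.

> **Algorithm 2: Single-pass MAB for $2\le m\le n$**
>
> 1. If $m=n$, read all the arms and go to step 4.
> 2. Partition the stream positions uniformly at random into $m-1$ groups whose sizes differ by at most one.
> 3. Store the arm of each singleton group without pulling it. In each other group, run a separate copy of Algorithm 1 with $\psi=\frac{2mL}T\phi$.
> 4. *(Exploitation.)* Start fresh statistics and pull each stored arm once. From then on, pull an arm maximizing
> $$\hat\mu_{i,s}+\sqrt{(\beta+1)\log_+\!\big(1/(s\delta^2)\big)/s},$$
> where $s$ is its number of pulls in this phase and $\hat\mu_{i,s}$ is their mean.

The partition can be drawn online, by sending each arm to a group with probability proportional to the group's number of vacant places. The algorithm stores $m-1$ kings and the arriving arm. Taking $x=1$ in the definition of $L$ shows that $L\ge\frac12$. Hence $\psi(1)\ge2/T$, and each copy keeps $O(\log T)$ numbers.

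The following lemma is proved in Appendix A.2.

**Lemma 7.** *If the memory contains an arm of gap $\ell$, then at most $T$ rounds of exploitation have expected regret at most $4T\ell+O_\beta(UH(\nu))$.*

**Theorem 8.** *On every instance, Algorithm 2 has regret $R(\nu)\lesssim(\kappa L+U)H(\nu)$.*

*Proof.* For $m=n$ this is Lemma 7, so let $m<n$. It suffices to bound the regret of completing all the selections and then exploiting for $T$ more rounds.

Every group size $g$ satisfies $g\ge n/(2m)$ and $g-1\le2n/m$. The groups with $g\ge2$ contain at most $2(n-m+1)\le4\kappa n$ arms in total.

We check condition (5). If $\psi(x)+g\psi(1)\le x$, then
$$Tx\ge L(2m\phi(x)+2mg)>L(m\phi(x)+n).$$
If also $x^{-2}>L$, the third entry in the definition of $L$ must be at most $L$. Thus $T\le L^2nx\Phi(x)$, and so $gLx\Psi(x)=2mgL^2x\Phi(x)/T\ge1$. By Theorem 3(a), the selections use $O_\beta(\kappa nL)$ pulls in expectation. Their regret is therefore $O_\beta(\kappa LH(\nu))$.

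A fixed arm $i\ne i^*$ lies in the group of the best arm with probability
$$\frac{\sum_{\text{groups}}g(g-1)}{n(n-1)}\le\frac{4\kappa n\cdot2n/m}{n(n-1)}\le\frac{12\kappa}m.$$
Let $\ell$ be the gap of the arm kept from that group. Theorem 3(b) gives
$$T\,\mathbb E[\ell]\lesssim T\cdot\frac\kappa m\sum_{i\ne i^*}\psi(\Delta_i)=2\kappa LH(\nu).$$
Lemma 7 completes the proof. ∎

## 4 Regret Lower Bounds

**Theorem 9.** *If an algorithm with memory $m$ satisfies $R(\nu)\le fH(\nu)$ on every instance, then $f\gtrsim\kappa L+U$.*

Together with Theorem 8, this proves Theorem 1. The bound $f\gtrsim U$ does not use the memory constraint, and we prove it in Appendix B. Here we assume $m<n$ and prove $f\gtrsim\kappa L$.

### 4.1 The staircase instances

Fix $x\in(0,1]$ and let $\ell$ be the minimum of the three entries in the definition of $L$. Put
$$b=\min\{2m,n-1\},\qquad s=\max\big\{1,\lfloor(n-1)\ell x^2/b\rfloor\big\},\qquad k=sb.$$
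Since $\ell x^2\le1$, we have
$$\tfrac12(n-1)\ell x^2\le k\le n-1,\qquad\text{and}\qquad k\le n\ell x^2\ \text{ if }s\ge2.\tag{9}$$
Both possible values of $b$ satisfy $(b-m+1)/b\ge\kappa/2$.

Divide the first $k$ arms into $s$ consecutive blocks of size $b$, and let $h_r=\frac14+\frac r{4s}$ for $1\le r\le s$.

- In $\nu_0$, all arms of block $r$ have mean $h_r$. Arm $n$ has mean $1$, and all remaining arms have mean $0$.
- For an arm $i$ in block $r$, the instance $\nu_i$ agrees with $\nu_0$ on blocks $1,\dots,r$, except that arm $i$ has mean $h_r+x/4$. All arms after block $r$ have mean $0$.

Each instance has a unique best arm. All positive gaps in $\nu_0$ are at least $\frac12$, so $H(\nu_0)\le2^\beta n$. For $i\ge1$, (1) and (9) give
$$H(\nu_i)\le4^\beta\Big(b\phi(x)+b\sum_{a=1}^{s-1}\phi(x+a/s)+n\Big)\le4^\beta\big(2m\phi(x)+n\ell x^2\Phi(x)+n\big)\lesssim\frac{Tx}\ell.\tag{10}$$
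The middle step bounds the sum by $s\Phi(x)$ when $s\ge2$. The last step uses the second and third entries in the definition of $\ell$.

### 4.2 The proof of the lower bound

The player has to drop a fraction $\Omega(\kappa)$ of every block before moving on. Careful testing is costly on $\nu_0$, while careless testing loses the best arm of some $\nu_i$.

**Lemma 10.** *For every algorithm, either $R(\nu_0)\ge\frac18\min\{T,\kappa k/x^2\}$, or $R(\nu_i)\ge\kappa Tx/128$ for some $1\le i\le k$.*

*Proof.* Assume that $R(\nu_0)<T/8$. Let $\mathcal E_r$ be the event that some arm after block $r$ enters the memory when at most $T/2$ pulls have been made. If $\mathcal E_r$ fails on $\nu_0$, the gaps of the pulled arms sum to at least $T/4$. Hence $\Pr_{\nu_0}[\mathcal E_r]\ge\frac12$.

For $i$ in block $r$, let $\mathcal A_i$ be the event that $\mathcal E_r$ occurs and arm $i$ is not in the memory at the first such entry. At that moment, at least $b-m+1$ arms of the block are absent. Write $p_i=\Pr_{\nu_0}[\mathcal A_i]$ and $q_i=\Pr_{\nu_i}[\mathcal A_i]$, and let $\bar p,\bar q$ be their averages over $i\le k$. Then $\bar p\ge\kappa/4$.

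Stop the game at that first entry, or after round $T$ if there is none. Among the arms that can be pulled before then, $\nu_0$ and $\nu_i$ differ only in arm $i$. Also $\mathrm{kl}(h_r,h_r+x/4)\le x^2/3$. Lemma 2 and convexity give
$$\mathrm{kl}(\bar p,\bar q)\le\frac{x^2}{3k}\sum_{i\le k}\mathbb E_{\nu_0}[N_i]\le\frac{2x^2R(\nu_0)}{3k}.$$

If $\bar q\le\bar p/4$, the left side is at least $\bar p(\log4-1)\ge\kappa/12$. Hence $R(\nu_0)\ge\kappa k/(8x^2)$.

Otherwise $q_i\ge\kappa/16$ for some $i$. On $\mathcal A_i$, the best arm of $\nu_i$ is lost with at least $T/2$ rounds remaining, and each of these rounds costs at least $x/4$. Hence $R(\nu_i)\ge\kappa Tx/128$. ∎

*Proof of Theorem 9.* In the first alternative of Lemma 10, (9) and $H(\nu_0)\lesssim n$ give $f\gtrsim\min\{T/n,\kappa\ell\}$. This minimum equals $\kappa\ell$, because $\ell\le Tx/n$. In the second alternative, (10) gives $f\gtrsim\kappa\ell$. Taking the supremum over $x$ proves $f\gtrsim\kappa L$. ∎

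**Remark 11.** Suppose instead that tied best arms are allowed and are left out of the sum $H$. Take $s=1$, and give every arm after the block mean $1$ in $\nu_0$, as in the hard instances of [YZZ25]. Then $H(\nu_0)\lesssim b$, and the same proof gives the lower bound $\Omega_\beta(\kappa L)$ with the third entry of $L$ deleted. The gains due to that entry therefore depend on the uniqueness assumption.

## A Proofs Deferred from Section 3

### A.1 Proof of (3)

Let $x=a+b+c$, so that $w\le x\le3w$. Choose $0\le r\le q$ with $2^{-r}\le w<2^{1-r}$. For $s\le r$ we have $2^sx\le6$, and
$$\sum_{s\le r}c_s=\psi(2^{-r})\in[\psi(w),2^\beta\psi(w)].$$
These terms contribute between $\psi(w)$ and $e^62^\beta\psi(w)$ to $K(x)$. For $s>r$, (1) gives $0\le c_s\le(2^sw)^\beta\psi(w)$, and $\sum_{s>r}(2^sw)^\beta\exp(-2^sw)\lesssim1$. ∎

### A.2 Proof of Lemma 7

Let $G\ge0$ be the largest amount by which the index of the given arm falls below its mean, over all sample sizes up to $T$. Apply Hoeffding's maximal inequality to each range $2^r\le s<2^{r+1}$. For $u>0$ this gives
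$$\Pr[G\ge u]\le\sum_{r\ge0}(2^{r+1}\delta^2)^{\beta+1}\exp(-2^ru^2)\lesssim(\delta/u)^{2\beta+2}.$$
Thus $V=\max\{2,4G/\delta\}$ satisfies $\mathbb E[V^{\beta+1}]\lesssim1$.

Arms with $\Delta_i\le4\ell$ contribute at most $4T\ell$ to the regret. If $0<\Delta_i\le V\delta$, then
$$T\Delta_i\le VU(\phi(\delta)+n)\le V^{\beta+1}U(\phi(\Delta_i)+n)\le3V^{\beta+1}UH(\nu).$$
So all such arms together contribute $O_\beta(UH(\nu))$ in expectation.

Any remaining arm has $\Delta_i>2\delta$ and $\ell+G<\Delta_i/2$. After its first pull, it is pulled only when its index is at least $\mu_i+\Delta_i/2$. For $s\ge32(\beta+1)\Delta_i^{-2}\log(\Delta_i/\delta)$, the square-root term in its index is at most $\Delta_i/4$. Moreover, $\sum_s\Pr[\hat\mu_{i,s}\ge\mu_i+\Delta_i/4]\le8/\Delta_i^2$. Its expected contribution is therefore $O_\beta(\log(\Delta_i/\delta)/\Delta_i)$.

Finally, put $v=U\Delta_i\phi(\Delta_i)$. Since $\phi(\Delta_i)\le\phi(\delta)$, the definitions of $U$ and $\delta$ give
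$$ve^v\ge e^v-1\ge\frac{T\Delta_i^2\phi(\Delta_i)}{\phi(\delta)+n}=\frac{v\Delta_i}\delta.$$
Hence $\log(\Delta_i/\delta)/\Delta_i\le U\phi(\Delta_i)$. Summing over $i$ proves the lemma. ∎

## B Proof Deferred from Section 4

We show that $f\gtrsim U$. Fix $x\in(0,1]$ and let $k=\lceil(n-1)/\phi(x)\rceil\le n-1$. Let $\nu$ have one arm of mean $\frac12$ and $k$ arms of mean $\frac12-\frac x4$, with all other means equal to $0$. Among the $k$ arms, let $i$ have the smallest expected number of pulls. Obtain $\nu'$ by raising its mean to $\frac12+\frac x4$.

Put $C=2\cdot4^\beta$ and $v=fx\phi(x)$. Both instances have $H\le Ck\phi(x)$, so both regrets are at most $Ckv/x$. Hence $\mathbb E_\nu[N_i]\le4Cv/x^2$. Since $\mathrm{kl}(\frac12-\frac x4,\frac12+\frac x4)\le\frac43x^2$, the quantity $Q$ in Lemma 2 is at most $6Cv$. Applying that lemma to the event $\{N_i>T/2\}$ gives
$$\frac{2Ckv}x\ge R(\nu)+R(\nu')\ge\frac{Tx}{16}e^{-6Cv}.$$
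As $k\le1+n/\phi(x)$, it follows that
$$e^{38Cv}\ge1+32Cv\,e^{6Cv}\ge1+\frac{Tx^2}k\ge1+\frac{Tx^2\phi(x)}{\phi(x)+n}.$$
Take logarithms, divide by $x\phi(x)$, and take the supremum over $x$. ∎

## C Derivation of Table 1

Let $\phi(x)=x^{1-2\alpha}$ on $(0,1]$ and $\beta=\max\{1,2\alpha-1\}$. Constants in this section may depend on $\alpha$.

The second entry of $L$ is within a factor of two of $\min\{Tx^{2\alpha}/m,\ Tx/n\}$. In each case below, $L$ is then, up to constants, the supremum of a minimum of monotone functions. This supremum is the smallest value at which a non-decreasing one meets a decreasing one. All these crossings lie in $(0,1]$, because $T\ge n\ge m$. The function $x^{-2}$ meets $Tx^{2\alpha}/m$ at the value $L_0$, and meets $Tx/n$ at the value $(T/n)^{2/3}$.

**For $\frac12\le\alpha<1$,** we have $\Phi=\Theta(1)$. The third entry is then of the order of the geometric mean of $x^{-2}$ and $Tx/n$, so it can be dropped.

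**For $\alpha>1$,** we have $\Phi(x)=\Theta(x^{2-2\alpha})$, and the third entry has order $\sqrt{T/n}\,x^{\alpha-3/2}$. If $\alpha\ge\frac32$, this function is non-decreasing and meets $x^{-2}$ at the value $(T/n)^{2/(2\alpha+1)}$. If $\alpha<\frac32$, it is decreasing. It meets $Tx^{2\alpha}/m$ where $x^{2\alpha+3}=m^2/(nT)$, and meets $Tx/n$ where $x^{5-2\alpha}=n/T$. These crossings give the two further values in the table, the second of which is at most $(T/n)^{2/3}$.

**For $\alpha=1$,** we have $\Phi(x)=\log(e/x)$. The choice $x=(n/T)^{1/4}$ shows that $L=\Omega(\sqrt{T/n})$, and the same holds with $\Phi$ replaced by $\Lambda$. In both versions, only $x$ between constant multiples of $(n/T)^{1/2}$ and $(n/T)^{1/4}$ can matter. On that range $\Phi(x)=\Theta(\Lambda)$, so we may make the replacement. The two further crossings are at $x^5=m^2/(nT\Lambda)$ and $x^3=n/(T\Lambda)$, which give the stated values.

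It remains to evaluate $U$. For $\alpha\ge1$, put $w=x\phi(x)\ge1$. The expression defining $U$ is at most $w^{-1}\log(1+wT/n)\le\log(1+T/n)$, and $x=1$ attains this order. For $\phi\equiv1$, we get $U=\sup_xx^{-1}\log\big(1+\frac{Tx^2}{n+1}\big)=\Theta(\sqrt{T/n})$.
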